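# Optimal Reliability of k-out-of-n Data Storage System with Deterministic Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how reliable a k-out-of-n storage system with exponential failures and deterministic repair times can be made by the choice of repair rule. Repairs must run without interruption, and a disk that is out of service neither fails nor counts towards the k. For any number of repair stations, we prove a lower bound on the probability of data loss that one rule attains at every mission time. The rule repairs disks in order of failure and keeps k+1 disks in service whenever it can. We find its exact Laplace-Stieltjes transform for serial repair and its exact long-run loss rate for parallel repair. As the load $\rho=(k+1)\lambda t_{rep}$ tends to zero, optimal serial and parallel repair have asymptotically equal mean time to data loss if and only if $\rho\,2^{n-k}/(n-k)\to0$.

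## I. Introduction

An erasure-coded system with $n$ disks works as long as $k$ of them do. Its mean time to data loss (MTDL) is classical for exponential repair, both serial [2] and parallel [3]. Aggarwal [1] analyzed disks with failure rate $\lambda$ and a fixed repair time $t_{rep}$, under two rules that restart repair at each new failure. For $\lambda t_{rep}\to0$, the serial and the parallel rule both give

$$\mathrm{MTDL}\sim\frac{(k-1)!}{n!\,\lambda}\,(\lambda t_{rep})^{-(n-k)}.\tag{1}$$

Dropping the restarts is known to gain a factor $(n-k)!$ in this limit. See the fast-repair asymptotics in [5] and the simulations of Resch and Volvovski [4]. Related analyses are given in [6], [7]. These works evaluate given rules. The bounds of Luby [8] cover all repair algorithms, but they concern repair traffic in very large systems. Here we ask how far the reliability in [1] can be raised by any rule, and how far the equality of serial and parallel repair extends.

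We allow a rule to postpone the return of a repaired disk. Until it returns, the disk neither fails nor counts, like a broken disk in [1]. In this class we identify a rule that is optimal for all parameters and all mission times. For fixed $n,k$ and $\lambda t_{rep}\to0$, it improves (1) by the factor

$$(n-k)!\cdot\frac{n!}{k!\,(k+1)^{n-k}},\tag{2}$$

and no rule in the class does better. The second factor exceeds 1 when $n-k\ge2$, so returning every disk as early as possible is then not optimal. Mixing active and standby redundancy is a known design idea [9]. Our contribution is the optimality proof against all adaptive rules and the evaluation of the optimum. We also show that, as $\rho=(k+1)\lambda t_{rep}\to0$, the number of stations needed to match parallel repair has a sharp threshold at $(n-k)/\log_2((n-k)/\rho)$.

Section II proves the bound for all rules. Sections III and IV evaluate it for serial and parallel repair, and Section V treats any number of stations at low load. Section VI gives numerical values, and Section VII concludes.

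## II. General Repair Model

Let $0<k<n$ and $r=n-k$. We make the following assumptions.

1. All $n$ disks are sound at time 0. Disks in service fail independently at rate $\lambda$.
2. There are $c$ repair stations, $1\le c\le r$. A failed disk becomes sound after an uninterrupted time $t_{rep}$ at one station.
3. Only sound disks can be in service. A disk out of service does not fail.
4. A *rule* decides which failed disks occupy the stations and which sound disks, at least $k$ of them, are in service. It may use the whole past and independent randomness.
5. Data is lost at the first time $T$ at which a disk fails while exactly $k$ are in service.

The serial and parallel models of [1] are rules with $c=1$ and $c=r$. Unless $t_{rep}$ is displayed, we take it as the unit of time. Put

$$\kappa=k\lambda,\qquad \rho=(k+1)\lambda .$$

The *one-spare rule* repairs disks in order of failure, without idling or interruption. It keeps exactly $k+1$ disks in service whenever at least $k+1$ are sound. Under this rule, loss occurs only when $n-k+1$ disks are actually broken. Write $R_c(\tau)=\Pr(T>\tau)$ and $M_c=\mathbb E[T]$ for this rule.

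**Theorem 1.** *Under Assumptions 1–5, every rule with $c$ stations satisfies*

$$\Pr(T\le\tau)\ge1-R_c(\tau)\qquad\text{for all }\tau\ge0 .$$

*In particular, its MTDL is at most $M_c$.*

*Proof.* **States.** Let $s_1<s_2<\cdots$ be the failure times. Define $d_j=0$ for $j\le0$ and $d_j=\max(s_j,d_{j-c})+1$ for $j\ge1$.

Under any rule, the $j$-th completed repair ends no earlier than $s_j+1$. It also ends at least one unit after the $(j-c)$-th, because two of any $c+1$ repairs share a station. By induction it ends no earlier than $d_j$. The one-spare rule gives equality.

At a time $t$ with $j$ past failures, define the state $x$ by $x_i=\max(t,d_{j-r+i})$ for $1\le i\le r$. During $(t,x_1)$ every rule has only $k$ disks in service. From $x_1$ until the next failure, the one-spare rule has $k+1$. A survived failure at time $v\ge x_1$ produces the state

$$x^v=\big(x_2\vee v,\ \dots,\ x_r\vee v,\ (x_{r+1-c}\vee v)+1\big),$$

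where $\vee$ is the maximum. The initial state is $\mathbf 0$. The set

$$\mathcal X=\{x:\ x_1\le\dots\le x_r\le x_{r+1-c}+1\}$$

is preserved by $x\mapsto x^v$ and by $x\mapsto x\vee v$. On it, $x^v\ge x\vee v$ coordinatewise.

**Value of the one-spare rule.** Fix $\tau$. Conditioning on the next failure shows that this rule survives from $(t,x)$ to $\tau$ with probability $e^{-\kappa(\tau-t)}U(x)$, where

$$U(x)=e^{-\lambda(\tau-x_1)^+}+\rho\,\mathcal KU(x),\qquad \mathcal Kf(x)=\int_0^{(\tau-x_1)^+}e^{-\lambda w}f(x^{x_1+w})\,dw.\tag{3}$$

Every $r$ failures raise $x_1$ by at least 1. Hence $\mathcal K^Nf(x)=0$ once $N$ is large enough in terms of $\tau-x_1$. Since $\lambda\mathcal K1=1-e^{-\lambda(\tau-x_1)^+}$, equation (3) says that $U-1=\kappa\mathcal K1+\rho\mathcal K(U-1)$. Therefore

$$U=1+\kappa\sum_{N\ge1}\rho^{N-1}\mathcal K^N1 .$$

The map $x\mapsto x^{x_1+w}$ is nondecreasing, and the range of integration shrinks as $x_1$ grows. So $\mathcal K$ preserves nonnegative nonincreasing functions, and $U$ is nonincreasing.

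**Comparison.** Take any rule and condition on its randomness. We claim that, after any surviving history with state $x$ at time $t\le\tau$, its survival probability is at most $e^{-\kappa(\tau-t)}U(x)$.

If $x_1\ge\tau$, both quantities equal $e^{-\kappa(\tau-t)}$. This case is reached after a bounded number of failures, so we use downward induction on the number of failures. Let $x_1<\tau$, and put

$$g(v)=e^{-\kappa(\tau-v)}U(x\vee v),\qquad h(v)=e^{-\kappa(\tau-v)}U(x^v),$$

with $h$ defined for $v\ge x_1$. On $(t,x_1)$ we have $g'=\kappa g$. On $(x_1,\tau)$, equation (3) gives $g'=\rho(g-h)$ almost everywhere. Monotonicity of $U$ gives both $h\le g$ and $g'\le\kappa g$.

Let $K(v)$ be the number of disks that the rule has in service at time $v$ if no further failure has occurred. Then

$$g'\le\lambda K\,\big(g-1_{\{K>k\}}h\big).\tag{4}$$

For $K=k$, this is $g'\le\kappa g$. For $K>k$, we have $v\ge x_1$, and (4) follows from $\lambda K\ge\rho$ and $g\ge h$.

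Let $E(v)=\exp(-\lambda\int_t^vK)$. By the induction hypothesis and (4), the survival probability is at most

$$E(\tau)+\int_t^\tau\lambda KE\,1_{\{K>k\}}h\,dv\ \le\ E(\tau)-\int_t^\tau(Eg)'\,dv=g(t),$$

because $g(\tau)=1$. This proves the claim. Now take $t=0$ and $x=\mathbf 0$. ∎

The proof uses Assumption 2 only through the bound $d_j$ on completion times. For $c=1$ we have $d_j=\max_{i\le j}(s_i+j-i+1)$. For $c=r$ we have $d_j=s_j+1$ until data is lost. In these two cases the bound, and hence the theorem, also holds when interrupted repairs may be resumed.

## III. Serial Repair Model

Let $c=1$. For $s\ge0$, put $\sigma=\kappa+s$. For $y\ge0$, define

$$W(y)=\sum_{j=0}^{\lfloor y\rfloor}\frac{(-\rho(y-j))^j}{j!}\,e^{(\rho+s)(y-j)},\qquad V(y)=\int_0^yW(w)\,dw,$$

$$Z(y)=e^{\sigma y}+(\lambda-\rho e^{-\sigma})\int_0^ye^{\sigma w}\,W(y-w)\,dw .$$

For $y<0$, let $W=V=0$ and $Z=e^{\sigma y}$. These are scale functions of the M/D/1 workload, a standard tool for first passage problems [10]. They give the optimal counterpart of the serial transform in [1].

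**Theorem 2.** *Let $b=n-k-1$ and*

$$H(s)=\frac{W(b)\,Z(b)}{(\rho+s)Z(b)-\rho Z(b-1)}-V(b).$$

*Under the one-spare rule with one station,*

$$\mathbb E[e^{-sT}]=\frac{\kappa}{\kappa+s}\,\big(1-sH(s)\big),\qquad M_1=\frac1\kappa+H(0).$$

*Proof.* The outstanding repair work $w\in[0,r]$ is a Markov process. It falls at unit speed while positive, and $\lceil w\rceil$ disks are broken. While $w\le b$, it jumps by 1 at rate $\rho$. While $w>b$, data is lost at rate $\kappa$.

Let $u(w)=\int_0^\infty e^{-st}\Pr_w(T>t)\,dt$. This is bounded even for $s=0$, because the probability of loss within one time unit is bounded below over all states. Put $F(y)=u(b-y)-1/\sigma$. The behavior above level $b$ gives

$$F(y)=F(0)e^{\sigma y}\qquad(-1\le y\le0).$$

For $w\le b$, conditioning on the first failure gives

$$u(w)=\int_0^\infty e^{-(\rho+s)v}\big[1+\rho\,u((w-v)^++1)\big]dv .$$

So $u'(w)=1+\rho u(w+1)-(\rho+s)u(w)$ on $(0,b)$, and the right side vanishes at $w=0$. With $\mathcal Df(y)=(\rho+s)f(y)-\rho f(y-1)$, these facts become

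$$F'=\mathcal DF-\kappa/\sigma\ \text{ on }(0,b),\qquad \mathcal DF(b)=\kappa/\sigma .$$

Differentiating the definition of $W$ gives $W'=\mathcal DW$ almost everywhere on $(0,\infty)$, with $W(0)=1$. It follows that $V'=W=\mathcal DV+1$ and $Z'=\mathcal DZ$. The delay equation for $F$ is solved uniquely, one unit interval at a time, so

$$F=F(0)Z-(\kappa/\sigma)V.$$

The condition at $b$ now reads $F(0)\,\mathcal DZ(b)=(\kappa/\sigma)W(b)$. Since $W(y)=1+sV(y)+\rho\int_{y-1}^yW$, the function $W$ has no first zero on $[0,\infty)$. Hence $\mathcal DZ(b)\ne0$, and $u(0)=(1+\kappa H(s))/\sigma$. Finally, $\mathbb E[e^{-sT}]=1-su(0)$, and $M_1$ is $u(0)$ at $s=0$. ∎

For $n-k=1$ there is nothing to restart or hold back, and Theorem 2 reduces to the transform in [1].

## IV. Parallel Repair Model

Let $c=r$. Without restarts, each running repair has its own clock, so the semi-Markov method of [1] does not apply. We instead construct a positive eigenfunction in determinant form. This is a Bethe ansatz, of the kind used by Derrida and Lebowitz [11] for the exclusion process. The last step of the proof follows Janson's use of multiplicative bounds for scan statistics [12].

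On $\mathbb C\setminus(-\infty,0]$, with principal logarithms, define

$$\Phi(z)=z+r\operatorname{Log}z+\operatorname{Log}(z+\lambda).$$

**Theorem 3.** *For each real $\beta$ and each $a=1,\dots,r$, there is a unique $z_a$ with*

$$\Phi(z_a)=\beta+\mathrm i\pi(2a-r-1).$$

*Some $\beta$ satisfies $e^\beta=\rho\,z_1\cdots z_r$. For any such $\beta$, let*

$$\theta=\kappa-(z_1+\dots+z_r),\qquad \eta=\max\Big\{e^{-\kappa},\ 1-\frac{r(\rho e^{\lambda})^{r+1}}{(r+1)!}\Big\}.$$

*Then, for all $\tau\ge0$,*

$$e^{-\theta\tau}\le R_r(\tau)\le\eta^{-1}e^{-\theta\tau}.$$

*Thus $\theta$ is exactly the smallest exponential decay rate of reliability under Assumptions 1–5, and $1/\theta\le M_r\le1/(\eta\theta)$.*

*Proof.* **Roots.** On the upper half-plane, $\operatorname{Im}\Phi>0$ and $\operatorname{Im}\Phi'<0$. Integrating $\Phi'$ along segments shows that $\Phi$ is injective there. The lower half-plane is symmetric, and $\Phi$ is real and increasing on $(0,\infty)$. So $\Phi$ is injective, with open image and continuous inverse.

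If $z$ tends to $0$, $-\lambda$ or $\infty$, then $|\Phi(z)|\to\infty$. If $z$ tends to another point of the cut, then $\liminf|\operatorname{Im}\Phi(z)|\ge\pi r$. Hence the image meets the strip $|\operatorname{Im}w|<\pi r$ in a nonempty set that is both open and closed in the strip. It therefore contains the strip. So the $z_a$ exist, are distinct and are continuous in $\beta$. Also $\bar z_a=z_{r+1-a}$.

The three terms of $\operatorname{Im}\Phi$ have the same sign, which gives $|\operatorname{Im}z_a|\le\pi(r-1)$ and $|\arg z_a|\le\pi(r-1)/r$. In this region, $\operatorname{Re}\Phi\to-\infty$ forces $z\to0$, and $\operatorname{Re}\Phi\to+\infty$ forces $\operatorname{Re}z\to+\infty$.

Put $p=\sum_az_a$, which is real, and $\rho_\beta=e^\beta/\prod_az_a$, which is positive. Summing the equations for the roots gives

$$\rho_\beta^{\,r}=e^p\prod_a(z_a+\lambda).$$

So $\rho_\beta\to\lambda$ as $\beta\to-\infty$, and $\rho_\beta\to\infty$ as $\beta\to+\infty$. Since $\rho>\lambda$, some $\beta$ has $\rho_\beta=\rho$.

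**Eigenfunction.** Here $\mathcal X=\{x_1\le\dots\le x_r\le x_1+1\}$ and $x^v=(x_2\vee v,\dots,x_r\vee v,v+1)$. For any real $\beta$, let

$$\psi(x)=\frac{\det\big(z_a^{\,r-i}e^{-z_ax_i}\big)_{i,a=1}^r}{\det\big(z_a^{\,r-i}\big)_{i,a=1}^r}.$$

This is symmetric in the $z_a$, and hence real. It satisfies $\psi(\mathbf 0)=1$ and $\psi(x+t\mathbf 1)=e^{-pt}\psi(x)$.

If $x_i=x_{i-1}$, then $-\partial_i$ turns row $i$ into row $i-1$, so $\partial_i\psi=0$. Therefore $\frac d{dv}\psi(x\vee v)=(\partial_1\psi)(x\vee v)$ for almost all $v>x_1$.

Every root satisfies $z_a^r(z_a+\lambda)e^{z_a}=(-1)^{r-1}e^\beta$. So at the point $x\vee v$, the operator $\lambda-\partial_1$ turns the first row into

$$z_a^{r-1}(z_a+\lambda)e^{-z_av}=(-1)^{r-1}e^\beta\,z_a^{-1}e^{-z_a(v+1)}.$$

Moving this row to the bottom cancels the sign. Taking a factor $z_a^{-1}$ out of column $a$ then leaves the determinant for $x^v$. Thus

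$$\Big(\lambda-\frac d{dv}\Big)\psi(x\vee v)=\rho_\beta\,\psi(x^v).$$

Integrating, we obtain for every horizon $\tau$

$$\psi(x)=e^{-\lambda(\tau-x_1)^+}\psi(x\vee\tau)+\rho_\beta\,\mathcal K\psi(x).\tag{5}$$

**Positivity.** Let $\mu(\beta)$ be the minimum of $\psi$ on the compact set $\{x\in\mathcal X:x_r=0\}$. It is continuous in $\beta$. If $\mu(\beta)\ge0$, then $\psi\ge0$ on all of $\mathcal X$, and (5) with $\tau=0$ gives $\mu(\beta)\ge e^{-\lambda}$. So $\mu$ takes no value in $[0,e^{-\lambda})$.

The numerator of $\psi$ is alternating in $z=(z_1,\dots,z_r)$, so $\psi$ extends to an entire function of $(z,x)$. The identity $\psi(\varepsilon z;x)=\psi(z;\varepsilon x)$ shows that this function equals 1 at $z=0$. Hence $\mu(\beta)\to1$ as $\beta\to-\infty$. By continuity, $\mu(\beta)\ge e^{-\lambda}$ for every $\beta$.

**Rate.** Take $\rho_\beta=\rho$. States reached by time $\tau$ have $x_r\le\tau+1$. For these states, positivity and compactness give

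$$C_1\le e^{p\tau}\psi(x\vee\tau)\le C_2,$$

with positive constants independent of $\tau$. Iterating (3) and (5) yields $C_1U\le e^{p\tau}\psi\le C_2U$. At $x=\mathbf 0$, this shows that $R_r(\tau)=e^{-\kappa\tau}U(\mathbf 0)$ is within constant factors of $e^{-\theta\tau}$.

**Constants.** Write $R=R_r$. It suffices to prove

$$\eta R(\tau_1)R(\tau_2)\le R(\tau_1+\tau_2)\le R(\tau_1)R(\tau_2).\tag{6}$$

Indeed, (6) gives $(\eta R(\tau))^j\le R(j\tau)\le R(\tau)^j$, and $R(j\tau)^{1/j}\to e^{-\theta\tau}$.

The state at time $\tau_1$ lies between $\tau_1\mathbf 1$ and $(\tau_1+1)\mathbf 1$. Since $U$ is nonincreasing, the probability of surviving a further time $\tau_2$ lies between $e^{-\kappa}R(\tau_2)$ and $R(\tau_2)$. This proves (6) with $e^{-\kappa}$ in place of $\eta$.

For the other constant, call a finite set of times *admissible* if no unit interval contains $r+1$ of them. On $\{T>\tau\}$, the set $\xi$ of failure times has density

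$$w(\xi)=e^{\lambda L(\xi)}\,1\{\xi\text{ admissible}\}$$

relative to a Poisson process of rate $\rho$. Here $L(\xi)$ is the time in $[0,\tau]$ spent with $r$ broken disks. Adding a point multiplies $w$ by at most $e^\lambda$. Given survival, the $j$-point intensity is $\rho^j\,\mathbb E[w(\xi\cup\{t_1,\dots,t_j\})]/\mathbb E[w(\xi)]$, by the Mecke formula [13]. It is therefore at most $(\rho e^\lambda)^j$.

Join independent surviving samples on $[0,\tau_1]$ and $[\tau_1,\tau_1+\tau_2]$. The union is inadmissible only if some $r+1$ points of span at most 1 straddle $\tau_1$. The expected number of such sets is at most

$$(\rho e^\lambda)^{r+1}\int_0^1\ell\cdot\frac{\ell^{r-1}}{(r-1)!}\,d\ell=\frac{r(\rho e^\lambda)^{r+1}}{(r+1)!}.$$

When the union is admissible, its weight $w$ is at least the product of the two weights. So $R(\tau_1+\tau_2)/(R(\tau_1)R(\tau_2))$ is at least the probability that the union is admissible. This completes (6). ∎

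## V. Partially Parallel Repair Model

We now allow any $c$ and estimate the optimal MTDL uniformly in $n$, $k$ and $c$. For $j\ge1$, let

$$m_j=r+(j-1)c,\qquad q_j=e^{-j\rho}\frac{(j\rho)^{m_j}}{m_j!},\qquad S_c=\sum_{j\ge1}q_j .$$

**Theorem 4.** *If $\rho\le1/8$, then for all $0<k<n$ and $1\le c\le r$,*

$$1-\rho\ \le\ \kappa S_cM_c\ \le\ \frac{1+4\rho}{1-\rho}.$$

*Proof.* Drive the one-spare rule by a Poisson process $A$ of rate $\rho$, whose points are independently colored red with probability $\kappa/\rho$. A point that finds fewer than $r$ broken disks is a failure. Any other point is *blocked*. A blocked point causes data loss if it is red and is discarded otherwise. Write $A_t=A(0,t]$.

**An auxiliary queue.** Let $Q(t)$ be the number of jobs in an initially empty M/D/$c$ queue that accepts every point. Exactly the jobs in service at time $t$ leave during $(t,t+1]$. This gives Crommelin's recursion [14],

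$$Q(t+1)=(Q(t)-c)^++A(t,t+1],$$

and hence

$$Q(t)=\max_{j\ge1}\big\{A((t-j)^+,t]-(j-1)c\big\}.$$

Deleting points cannot raise this maximum, so the number of broken disks is at most $Q(t)$. By time reversal, $\Pr(Q(t)\ge r)$ increases to

$$B=\Pr(A_j\ge m_j\text{ for some }j\ge1).$$

Call a point an *overflow* if it finds at least $r$ jobs in the queue. Let $f(t)$ be the expected number of overflows by time $t$. Then $f'(t)$ increases to $\rho B$.

Let $\tilde Q$ be the same queue started with at most $r+1$ jobs. Induction on $\lfloor t\rfloor$ in the recursion gives

$$Q(t)\le\tilde Q(t)\le\max\{Q(t),\ r+1+A_t-c\lfloor t\rfloor\}.$$

So the expected number of extra overflows caused by the initial jobs is at most

$$\rho\sum_{j\ge0}\Pr(A_{j+1}\ge j-1)\le\rho\Big(2+\sum_{j\ge2}e^{(j+1)/4-(j-1)}\Big)\le4\rho.\tag{7}$$

Here we used $\mathbb E[e^{A_t}]\le e^{t/4}$.

**Lower bound.** Let $T'$ be the time of the first red overflow, so that $T\ge T'$. Emptying the queue at $T'$ can only remove later overflows. Therefore

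$$\tfrac\kappa\rho f(t)\ge\Pr(T'\le t)+\tfrac\kappa\rho\,\mathbb E\big[f((t-T')^+)\big].$$

Using $f'\le\rho B$ and letting $t\to\infty$ gives $\kappa BM_c\ge\kappa B\,\mathbb E[T']\ge1$.

**Upper bound.** Let $T_0$ be the time of the first overflow. It leaves exactly $r+1$ jobs, so (7) gives

$$f(t)\le1+4\rho+\mathbb E\big[f((t-T_0)^+)\big].$$

Fatou's lemma yields $\rho B\,\mathbb E[T_0]\le1+4\rho$. From any state of the one-spare rule, the mean time to the next blocked point is at most $\mathbb E[T_0]$, because $\tilde Q\ge Q$. Each blocked point is red with probability $\kappa/\rho$, independently of the past. So $M_c\le(\rho/\kappa)\mathbb E[T_0]$, and altogether

$$1\le\kappa BM_c\le1+4\rho.$$

**Estimate of $B$.** Since $m_j\ge j$, summing a geometric series gives $\Pr(A_j\ge m_j)\le q_j/(1-\rho)$. Hence $B\le S_c/(1-\rho)$.

Conversely, the events

$$\{A_j=m_j,\ \text{and }A_{j+i}-A_j<ic\text{ for all }i\ge1\}$$

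are disjoint. The maximal inequality for the reversed martingale $A_i/i$ gives $\Pr(\sup_iA_i/i\ge c)\le\rho/c\le\rho$. Hence $B\ge(1-\rho)S_c$, and the theorem follows. ∎

The next result locates the end of the equivalence between serial and parallel repair. Put

$$\Gamma=\frac{2^{r}(2\rho)^c\,r!}{(r+c)!}.$$

**Corollary 1.** *Let $\rho\to0$, with $n$, $k$ and $c$ varying arbitrarily, and fix $\varepsilon>0$.*

1. *$M_r\sim r!/(\kappa\rho^r)$.*
2. *$M_c/M_r\to1$ if and only if $\Gamma\to0$. For $c=1$, this condition is $\rho2^r/r\to0$.*
3. *If $c\ge(1+\varepsilon)r/\log_2(r/\rho)$, then $M_c/M_r\to1$. If $c\le(1-\varepsilon)r/\log_2(r/\rho)$, then $M_c/M_r=O(2^{-\varepsilon r})$, which tends to 0.*

*Proof.* Write $q_j=\omega(m_j)e^{\chi(j)}$, where

$$\omega(m)=\frac{m^me^{-m}}{m!},\qquad\chi(j)=m_j-j\rho+m_j\log\frac{j\rho}{m_j}.$$

The function $\chi$ is concave, because $(x,m)\mapsto m\log(x/m)$ is jointly concave. The function $\omega$ is decreasing, and Stirling's formula gives $\omega(r)\le2\omega(2r)\le2\omega(r+c)$. Hence

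$$q_{j+1}/q_j\le e^{\chi(2)-\chi(1)}\le2q_2/q_1=2e^{-\rho}\Gamma .$$

It follows that

$$S_c/q_1\ge1+e^{-\rho}\Gamma,\qquad\text{and}\qquad S_c/q_1\le(1-2\Gamma)^{-1}\ \text{ if }\Gamma<\tfrac12.\tag{8}$$

For $c=r$ and $\rho\le1/8$, we have $\Gamma\le(4\rho/(r+1))^r\le2\rho$. So $S_r\sim q_1\sim\rho^r/r!$, and Theorem 4 gives part 1. It also gives $M_r/M_c\sim S_c/q_1$, so part 2 follows from (8).

For part 3, let $\Lambda=\log_2(r/\rho)$, which tends to infinity. From $r^c\le(r+c)!/r!\le(2r)^c$ we get

$$r-c\Lambda\le\log_2\Gamma\le r-c(\Lambda-1).$$

In the first case the right side tends to $-\infty$. In the second case $\Gamma\ge2^{\varepsilon r}$, and $c\ge1$ forces $r\ge\Lambda\to\infty$. Now apply (8). ∎

**Corollary 2.** *For fixed $n$, $k$, $c$ and $\lambda t_{rep}\to0$, the largest MTDL under Assumptions 1–5 is*

$$M_c\sim\frac{(n-k)!}{k\,(k+1)^{n-k}\,\lambda}\,(\lambda t_{rep})^{-(n-k)}.$$

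*Its ratio to (1) is the factor (2).*

*Proof.* Here $\Gamma\to0$. Apply parts 1 and 2 of Corollary 1 and restore the time unit. ∎

Two remarks show how these conclusions depend on the freedom given to the rule.

*Starting with all disks in service.* Suppose that, as in [1], all $n$ disks start in service and none may be withdrawn. Return no disk during the first $r-1$ failures, and then follow the one-spare rule. Those failures cause no loss. From the resulting state, the lower bound argument combined with (7) gives $\kappa B\,\mathbb E[T]\ge1-4\rho$. The restriction thus costs only a factor $1-O(\rho)$, and both corollaries remain true.

*Returning disks at once.* Suppose disks are repaired in order of failure and every sound disk is in service. Failures are then a thinning of a Poisson process of rate $n\lambda$. For $n\lambda\le1/8$, the lower bound on MTDL in Theorem 4 holds with $n\lambda$ in place of $\rho$, by the same proof. Theorem 1 still bounds the MTDL above by $M_c$. If $\rho\to0$ and $r^2=o(k)$, the replacement changes $q_1$ and $\Gamma$ by factors $1+o(1)$. In that range, Corollary 1 also holds for this ordinary rule.

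## VI. Numerical Results

We take $n=10$ and $k=6$, as in [1]. The table gives MTDL in units of $t_{rep}$, rounded to three digits. By Theorem 3, the optimal parallel MTDL exceeds $1/\theta$ by less than 1% in each case.

| Rule | $\lambda t_{rep}=0.1$ | $0.05$ | $0.01$ |
|---|---|---|---|
| Serial with restarts, model of [1] | 16.3 | 167 | $3.38\times10^5$ |
| Parallel with restarts, model of [1] | 32.7 | 354 | $4.24\times10^5$ |
| Optimal serial, Theorem 2 | 79.7 | $2.60\times10^3$ | $1.36\times10^7$ |
| Parallel, no restarts, immediate return, simulated in [4] | 234 | $4.42\times10^3$ | not reported |
| Optimal parallel, $1/\theta$ | 381 | $8.05\times10^3$ | $1.81\times10^7$ |

In all three cases, one station used optimally outperforms four stations with restarts. The limiting gain (2) is about 50.4 for this code. At $\lambda t_{rep}=0.01$, the optimal serial MTDL is still about 25% below the optimal parallel MTDL. This agrees with Corollary 1, since $\Gamma\approx0.45$ there for $c=1$.

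## VII. Conclusions

When disks out of service neither fail nor count, the one-spare rule minimizes the probability of data loss at every mission time. For a fixed code and rare failures, the MTDL of [1] can be improved by the factor (2) and by no more. At vanishing load, optimal serial repair matches optimal parallel repair exactly when $\rho2^{n-k}/(n-k)\to0$.

The serial transform and the parallel loss rate are exact at every load. The parallel MTDL is determined up to the explicit factor $\eta$. For $1<c<n-k$ we have evaluated the optimum only at low load, and an exact formula remains open.
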